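# Convex Evidence and the Limits of Personalized Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consumer with $k\ge 2$ characteristics can certify that they lie in a closed convex set before a seller quotes her a price. Ali, Lewis, and Vasserman showed that such evidence supports a Pareto improvement on uniform pricing. This paper shows how large the gain can be. Suppose that types have a density on a compact convex set, and that the valuation is continuous and is $C^1$ with nonzero gradient on an open set of full probability. Then, up to an arbitrarily small error, some efficient equilibrium gives the consumer a share $1-1/k$ of her surplus under optimal information design. The order $1/k$ of the shortfall cannot be improved. If the uniform price excludes some consumers and demand is differentiable there, a share $1-1/\max\{2,k-1\}$ can be approached with every type paying strictly less than that price. If the valuation is linear and statistically independent of one characteristic, the entire design surplus can be approached, even in two dimensions. The guarantees extend to $n$ competing firms, with $n$ in place of $k$.

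## 1 Introduction

A consumer who controls her data can prove some things about herself and keep others private. What she can prove is limited by the form that certificates take. Ali, Lewis, and Vasserman (2023), henceforth ALV, model this limit by convexity: a certificate that fits two consumers also fits everyone between them. They construct an equilibrium in which everyone buys and nobody pays more than the uniform monopoly price.

That equilibrium may leave most of the potential gain unrealized. The consumer-optimal segmentations of Bergemann, Brooks, and Morris (2015) pool low-value consumers with a few high-value consumers and keep out most of those in between. Convex evidence seems to forbid such pools, and in one dimension it does. But consumers have many characteristics. This paper asks: *how much of the information-design surplus can convex evidence deliver when types are multidimensional?*

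With many characteristics, it delivers almost all of it. Two ideas produce this answer. The first is that segments containing only $k$ valuations can deliver a share $1-1/k$ of the maximal consumer surplus. The second is geometric. Any $k$ types in $\mathbb R^k$ lie on a hyperplane, so they fit in a very thin convex message. Many such messages can be made disjoint near their intended senders and almost coincident everywhere else. Hardly any other type can then claim the discounts that they carry.

**A Preview:** I use ALV's game and evidence structure. I assume at least two characteristics, a density, and the regularity of the valuation stated in the abstract. All guarantees hold up to an arbitrarily small error.

Proposition 1 is the main result. Every such market has an efficient pure-strategy equilibrium, with finitely many pools, that attains a share $1-1/k$ of the design surplus. When the uniform price excludes some consumers and demand is differentiable there, a share $1-1/\max\{2,k-1\}$ is attained with every type paying strictly less than that price. ALV's equilibrium guarantees no positive share in any dimension, and gives no discount to consumers whose values exceed the uniform price.

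Proposition 2 shows that the rate is right: for each $k$, there is a market in which every equilibrium loses a share of at least $1/(140k)$. Proposition 3 bounds the loss by the seller's gain from observing any one linear characteristic whose direction is almost nowhere parallel to the gradient of the valuation. The loss vanishes if that characteristic is independent of the valuation. Proposition 4 shows that, on the uniform square, a pure-strategy equilibrium needs exponentially many messages to come close to the design surplus. Proposition 5 extends the guarantees to oligopoly.

**Implications:** The value of a certification technology depends on how many attributes it covers. Even an attribute that has no bearing on willingness to pay can raise attainable consumer surplus, by half in the first example below. Realizing these gains can require elaborate coordination, so the results are best read as limits on what a coordinating intermediary could achieve.

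**Relationship to Literature:** The game belongs to the tradition of Grossman (1981) and Milgrom (1981). ALV and Pram (2021) show that hard evidence can yield Pareto gains against a monopolist. I take from ALV the model, the skeptical off-path beliefs, and the device of revealing one's type to rival firms. ALV optimize over equilibria only in one dimension, and remark that separating types with equal valuations might help in more.

The closest later work is Ali, Kleiner, and Zhang (2026). They show that every information-design payoff can be approximated in equilibrium when *all* closed sets are messages. In one-dimensional monopoly pricing, they show that intervals cannot approximate the consumer optimum, while unions of $K$ intervals do so with error of order $1/\sqrt K$. They also enrich evidence with payoff-irrelevant labels. In this paper every message is a single convex set, which is the source of the difficulty even when one coordinate is only a label. I know of no earlier result that guarantees a positive share of the design surplus under this restriction.

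The benchmarks are due to Bergemann, Brooks, and Morris (2015) for monopoly, and to Bergemann, Brooks, and Morris (2025) and Elliott, Galeotti, Koh, and Li (2026) for competition. Lemma 1 adapts the equal-revenue peeling of the first of these papers to segments of bounded support. Banerjee, Munagala, Shen, and Wang (2023) use two-point segments to obtain a four-approximation under a more demanding welfare criterion.

The geometry is a version of the Venetian-blind constructions of Davies (1952) and Falconer (1986), written with digit expansions in the spirit of Sawyer (1987). The additional work is to give each message the right mix of senders and to make incentives hold exactly. Proposition 2 uses a point configuration of Gale (1956), and Proposition 4 uses the overlap argument of Córdoba (1977).

**Outline:** Section 2 gives two examples. Section 3 treats monopoly and Section 4 treats competition. Section 5 concludes. Proofs are in the Appendix.

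## 2 Two Examples

### 2.1 A Monopolist

Let the type $(t_1,t_2)$ be uniform on $[0,1]^2$, and let the consumer's value be $t_1$. The uniform price is $1/2$ and leaves her an expected surplus of $1/8$. If $t_1$ were her only characteristic, her best equilibrium would be ALV's partition at $1/2,1/4,1/8,\dots$, which gives her $1/6$. An information designer could give her $1/4$. The following is a special case of Proposition 3.

**Observation 1.** *With convex evidence on the square, there are equilibria in which every type buys at a price below $1/2$ and consumer surplus is arbitrarily close to $1/4$.*

To see the obstacle, consider the types with values in $[p/2,p]$, for a small $p$. They must be served, and the seller must gain almost nothing from learning their messages. Most of their messages must therefore reach the region $t_1\ge 1/2$. Every type along the way can then claim a price of at most $p$, and the seller tolerates only a mass of order $p^2$ of high-value claimants. Horizontal strips would admit far too many.

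The solution is to tilt the strips. Two thin strips with different slopes can be disjoint in some places and overlap in others. Repeating this at many scales keeps the strips disjoint above a few chosen ranges of values and makes their union negligible elsewhere.

### 2.2 A Hotelling Duopoly

A consumer located at $\ell$, uniform on $[-1,1]$, values two goods at $V-(1+\ell)$ and $V-(1-\ell)$. Without disclosure she pays $2$. ALV reduce her expected price to $3/4$ with all-or-nothing evidence and to $2/3$ with intervals. No information structure can bring it below $1/2$, because each firm secures $1/4$ by charging $1$.

Now let $V$ be uniform on $[3,4]$, independent of $\ell$, and certifiable. Although $V$ does not affect which firm she prefers, Proposition 5 implies the following.

**Observation 2.** *With convex evidence about $(V,\ell)$, there are equilibria in which every type buys from the nearer firm at a price below $1$ and the expected price is arbitrarily close to $1/2$.*

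## 3 Convex Disclosure to a Monopolist

### 3.1 Environment

**The Pricing Problem.** A seller with zero cost faces a consumer with unit demand. Her type $t$ lies in a compact convex set $T\subset\mathbb R^k$, where $k\ge2$. Its distribution $\mu$ has a density $f$. Buying at price $p$ gives her $v(t)-p$, where $v:T\to[0,\infty)$ is continuous with maximum $\bar v$.

I assume throughout that $v$ is $C^1$, with $\nabla v\ne0$, on an open set $\Omega\subset T$ of probability one. Every nonconstant linear valuation qualifies. ALV need neither this assumption nor a density, but they require $v$ to be quasiconvex, which I do not.

Level sets of $v$ are null, so demand $Q(p)=\mu(v\ge p)$ is continuous. Let $p^*$ be the lowest maximizer of $pQ(p)$, and write
$$W=\mathbb E[v],\qquad R=p^*Q(p^*),\qquad CS^*=W-R.$$
The seller can secure $R$ whatever he learns, so expected consumer surplus $CS$ never exceeds $CS^*$. Bergemann, Brooks, and Morris (2015) show that information design attains this bound.

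**The Disclosure Game.** The consumer observes $t$ and sends a closed convex set $M\subset T$ that contains $t$. This is ALV's rich evidence. The seller sees $M$ and names a price, and the consumer buys if the price is at most her value.

**Equilibrium Concept.** Equilibrium means perfect Bayesian equilibrium. Every type chooses an optimal message, and every price is optimal given beliefs. Beliefs are supported on the message and form a conditional distribution of the type given the message. Call an equilibrium **finite** if strategies are pure and only finitely many non-singleton messages are sent, each with positive probability. Call it **efficient** if every type buys.

### 3.2 A Surplus Guarantee for Every Market

ALV's greedy equilibrium (their Proposition 2) pools the values above $p^*$ at price $p^*$ and repeats this step on the remaining values. Its share of $CS^*$ can be arbitrarily small. Suppose that $v=t_1$ is concentrated near $1$ with probability $1/3$ and near $2$ with probability $2/3$. The greedy equilibrium essentially separates the two groups, so its consumer surplus is near zero, while $CS^*$ is near $1/3$.

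Say that **the uniform price is interior** if $Q(p^*)<1$ and $Q$ is differentiable at $p^*$. Write $\kappa(k)=1/\max\{2,k-1\}$.

**Proposition 1.** *Let $\varepsilon>0$.*

*(a) There is a finite efficient equilibrium with $CS\ge(1-1/k)\,CS^*-\varepsilon$.*

*(b) If the uniform price is interior, there is a finite efficient equilibrium in which every type pays strictly less than $p^*$ and $CS\ge(1-\kappa(k))\,CS^*-\varepsilon$.*

The proof first splits the market into segments with at most $k$ valuations each, spaced roughly geometrically. It then covers each segment with thin messages that contain very few unintended types.

These few types still matter. Each chooses the cheapest message available to her, and together they could overwhelm one thin pool after another. The proof therefore gives many overlapping messages exactly the same price. The unintended types are then indifferent among those messages and can be spread so that no pool's optimal price changes.

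### 3.3 The Rate Cannot Be Improved

**Proposition 2.** *For every $k\ge2$, there is a market with $v(t)=t_1$ and a continuous, strictly positive density on $T\subset\mathbb R^k$ in which every equilibrium, pure or mixed, has*
$$CS\le\Big(1-\frac1{140k}\Big)CS^*.$$

This market has a small group of low-value consumers, a larger group with slightly higher values, and $4k$ high-value groups. A designer would pool the lowest group with members of all the others. A convex message that meets the lowest group and most of the high groups must contain the whole second group, which is too large to receive the lowest price.

### 3.4 When Two Dimensions Suffice

For a unit vector $e$, call the characteristic $e\cdot t$ **transversal** if $\nabla v$ is almost surely not parallel to $e$. Let
$$R_e=\mathbb E\Big[\max_p\ p\Pr(v\ge p\mid e\cdot t)\Big]$$
be the profit of a seller who observes that characteristic alone.

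**Proposition 3.** *Let $e\cdot t$ be transversal and let $\varepsilon>0$.*

*(a) There is a finite efficient equilibrium with $CS\ge CS^*-(R_e-R)-\varepsilon$.*

*(b) If $e\cdot t$ is independent of $v(t)$, there is a finite efficient equilibrium with $CS\ge CS^*-\varepsilon$. If also the uniform price is interior, this equilibrium can be chosen so that every type pays strictly less than $p^*$.*

Types that share a value of $e\cdot t$ already lie on a hyperplane, so the limit of $k$ valuations per segment disappears. When $v$ is linear, independence implies transversality.

### 3.5 Discussion

The equilibria above use many messages. The next result shows that some such complexity is necessary.

**Proposition 4.** *In the market of Section 2.1, there is a constant $\gamma>0$ such that every pure-strategy equilibrium using at most $N\ge2$ non-singleton messages has $CS\le 1/4-\gamma/\log N$.*

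Coming within $\varepsilon$ of the design surplus thus takes at least $\exp(\gamma/\varepsilon)$ messages.

Proposition 1 is a guarantee across markets. In a particular market the greedy equilibrium may exceed it, and I do not claim that the new equilibria dominate the greedy one type by type.

## 4 How the Guarantees Extend to Competition

There are $n\ge2$ firms with zero costs, and $t_i$ is the consumer's value for good $i$. The type $t$ has a density on a compact convex set $T\subset\mathbb R^n_+$. The consumer privately sends each firm a closed convex subset of $T$ containing $t$. The firms then set nonnegative prices simultaneously, and she buys at most one good.

Let $d_i(t)=t_i-\max_{j\ne i}t_j$ and $Q_i(p)=\mu(d_i\ge p)$, and assume that $Q_i(0)>0$ for each $i$. Let $p_i^*$ be the lowest maximizer of $pQ_i(p)$, and let $R_i$ be the maximum. Firm $i$ secures $R_i$ by always charging $p^*_i$. Under any information structure, equilibrium consumer surplus is therefore at most
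$$CS^*=\mathbb E[\max_i t_i]-\sum_iR_i.$$
Let $CS^0$ be the expected second-highest value, which is the consumer's surplus under full revelation.

**Proposition 5.** *Let $\varepsilon>0$.*

*(a) There is a pure-strategy equilibrium in which every type buys from a favorite firm and*
$$CS-CS^0\ge(1-1/n)(CS^*-CS^0)-\varepsilon.$$

*(b) Suppose that each $Q_i$ is differentiable at $p_i^*$ and $Q_i(p_i^*)<Q_i(0)$. Then (a) holds with $1-\kappa(n)$ in place of $1-1/n$, in an equilibrium where every customer of firm $i$ pays strictly less than $p_i^*$.*

*(c) If $\sum_it_i$ is independent of $(t_2-t_1,\dots,t_n-t_1)$, the shares in (a) and (b) can be replaced by $1$.*

The hypothesis of (b) holds in ALV's setting, where $T$ is a cube and $f$ is continuous and positive. In the equilibrium of their Proposition 9, a customer of firm $i$ pays $\min\{d_i(t),p_i^*\}$. Part (b) improves on this weakly for every type, and strictly when $d_i(t)\ge p_i^*$. It therefore inherits the conclusion of their Proposition 11: when $f$ is also symmetric and log-concave, every type is strictly better off than in the covered-market equilibrium with uniform prices.

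## 5 Conclusion

In the markets studied here, the worst-case cost of relying on voluntary convex evidence, relative to information design, is of order $1/k$ of consumer surplus. One independent transversal characteristic makes the cost arbitrarily small.

The constant in the worst-case cost lies between $1/140$ and $1$, and I have not determined it. Nor have I determined whether the share in Proposition 1(b) can be raised to $1-1/k$ when $k\ge3$. Finally, these are results about the best equilibria. Full revelation remains an equilibrium, and the constructions rely on coordinating consumers who are indifferent among messages.

## A Appendix

Throughout, $\|\cdot\|$ is the total variation norm and $|\cdot|$ applied to a Euclidean set is its Lebesgue measure. The image under a function $g$ of the restriction of $\mu$ to $A$ is written $g_\#(\mu|A)$.

### Proof of Proposition 1

The proof uses five lemmas. The first concerns valuations only, the next three construct messages, and the last makes incentives exact.

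For a finitely supported measure $\nu$ on $(0,\infty)$, put
$$\pi_\nu(x)=x\,\nu([x,\infty)),\qquad R(\nu)=\max_x\pi_\nu(x),\qquad W(\nu)=\int x\,d\nu,$$
and $\Phi_\kappa(\nu)=\kappa W(\nu)+(1-\kappa)R(\nu)$. Note that $W(\nu)\ge R(\nu)$. Call $\nu$ *generic* if the ratios $x'/x$ of pairs $x<x'$ in its support are all different. An *$m$-segment* is a nonzero measure $\sigma$ with at most $m$ support points, the lowest of which maximizes $\pi_\sigma$.

**Lemma 1 (Sparse Segmentation Lemma).** *Let $m\ge2$, and let $\nu$ be generic with support in $[x_0,x_1]\subset(0,\infty)$.*

*(a) The measure $\nu$ is a finite sum of $m$-segments $\sigma$ with $\sum R(\sigma)\le\Phi_{1/m}(\nu)$.*

*(b) Suppose that $p>0$ and $\pi_\nu(p)\ge\pi_\nu(x)$ for all $x\ge p$. Then $\nu=\nu_0+\sum\sigma$, where the $\sigma$ are finitely many $m$-segments with lowest points below $p$, the measure $\nu_0$ is supported in $[p,\infty)$, and $\pi_{\nu_0}(p)=R(\nu_0)$. Moreover,*
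$$R(\nu_0)+\sum R(\sigma)\le\Phi_{\kappa(m)}(\nu),$$
$$\sum\sigma([p,\infty))\ge\min\big\{\nu([p,\infty)),\ (x_0/x_1)^2\,\nu((0,p))\big\}.$$

*Proof.* Let $S$ be the support of $\nu$. Take $\kappa=1/m$ in (a) and $\kappa=\kappa(m)$ in (b). I will find an $m$-segment $\sigma$ supported in $S$, with $R(\sigma)=1$, and a number $\rho\in[1,x_1/x_0]$ such that
$$\pi_\sigma\ge1/\rho\ \text{ on }S,\qquad \kappa W(\sigma)+(1-\kappa)/\rho\ge1.\tag{1}$$
Subtract from $\nu$ the largest feasible multiple $\lambda\sigma$. The support shrinks, and $R(\nu)$ falls by at least $\lambda/\rho$. By (1), $\Phi_\kappa(\nu)$ falls by at least $\lambda=R(\lambda\sigma)$. Iterating gives the bounds on revenue.

The *$\rho$-ladder* of a finite set starts at its maximum and moves from each rung $s$ to the largest element strictly below $s/\rho$, for as long as one exists. The intervals $[s/\rho,s]$ at its rungs cover the set. Hence the number of rungs is the largest size of a subset all of whose ratios exceed $\rho$. By genericity, only one pair changes status at a time as $\rho$ grows, so this number falls in steps of one.

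For (a), take $\rho=1$ if $S$ has at most $m$ points. Otherwise choose $\rho$ so that the ladder of $S$ has exactly $m$ rungs. Let $s_1<\dots<s_n$ be the rungs, and define $\sigma$ on them by $\sigma([s_j,\infty))=1/s_j$. Then $\pi_\sigma=1$ at each rung, $\pi_\sigma\ge1/\rho$ on $S$, and
$$W(\sigma)=1+\sum_{j<n}(1-s_j/s_{j+1})\ge1+(m-1)(1-1/\rho).$$
This gives (1).

For (b), let $S_L=S\cap(0,p)$ and $S_H=S\cap[p,\infty)$. If $S_L$ is empty, stop and let $\nu_0$ be what remains, noting that $R(\nu_0)\le\Phi_\kappa(\nu_0)$. If $S_H$ is empty, use the segment from (a), which satisfies (1) because $\kappa\ge1/m$.

Otherwise the hypothesis forces $p\in S_H$. In this case I also arrange that $\pi_\sigma\ge\pi_\sigma(p)$ on $S_H$, so that the hypothesis survives the subtraction.

If $m=2$, put $s_1=\min S$, $s_2=\max S$, $\rho=s_2/s_1$, and $\sigma([s_j,\infty))=1/s_j$. Then $W(\sigma)=2-1/\rho$, (1) holds, and $\pi_\sigma$ is increasing on $S_H$.

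If $m\ge3$, take the ladders of $S_L$ and $S_H$ with a common $\rho$. Their combined size also falls in steps of one. Choose $\rho$ to make it $m$, or take $\rho=1$ if $S$ has at most $m$ points. Let $s_1<\dots<s_n$ be all the rungs, and let $s_i$ be the lowest one in $S_H$. Then $p\le s_i\le\rho p$. Set
$$\sigma([s_i,\infty))=\frac1{\rho p},\qquad\sigma([s_j,\infty))=\frac1{s_j}\quad(j\ne i).$$
These tails decrease in $j$. We have $R(\sigma)=\pi_\sigma(s_1)=1$, and $\pi_\sigma\ge1/\rho=\pi_\sigma(p)$ on $S$. Each rung other than $s_i$ and $s_n$ contributes at least $1-1/\rho$ to $W(\sigma)$. The top rung contributes $1$ if $i<n$, and at least $1/\rho$ if $i=n$. In both cases $W(\sigma)\ge1+(m-2)(1-1/\rho)$, which gives (1).

Finally, while $S_H$ is nonempty, each segment has a fraction at least $s_1/(\rho p)\ge(x_0/x_1)^2$ of its mass in $[p,\infty)$. Either the mass in $[p,\infty)$ is exhausted, or all mass below $p$ goes to such segments. This proves the last inequality. ∎

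**Lemma 2 (Overlap Lemma).** *Let $G,D\subset\mathbb R^{k-1}$ be nonempty and compact. Suppose that each point of $D$ is a zero of some affine function that has no zero on $G$. For every $\delta>0$, there are $N$ affine functions $\ell_\alpha$ and a number $\tau>0$ with the following property. The intervals $I_\alpha(x)=[\ell_\alpha(x),\ell_\alpha(x)+\tau]$ are pairwise disjoint for $x\in G$, and their union has length at most $\delta N\tau$ for $x\in D$.*

*Proof.* By compactness there are affine functions $u_1,\dots,u_q$ with $|u_i|\ge2$ on $G$ and $\min_i|u_i|\le1$ on $D$. Let $H=1+\max_i\max_{G\cup D}|u_i|$.

For an integer $M\ge2$, list the functions $u_i-j/M$, for $1\le i\le q$ and $-M\le j\le M$, lexicographically as $\psi_1,\dots,\psi_n$. On $G$ we have $1\le|\psi_l|\le H$. There, the ratio $|\psi_{l+1}/\psi_l|$ is at most $1+1/M$ when $i$ does not change, and at most $H$ when it does.

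Let $\phi_l$ be $\psi_l$ divided by the product of these bounds over the first $l-1$ steps. Since $(1+1/M)^{2M}<8$,
$$|\phi_1|\ge\dots\ge|\phi_n|\ge\beta:=(8H)^{-q}\quad\text{on }G.$$
On $D$ we have $|\phi_l|\le H$ for all $l$, and $\min_l|\phi_l|\le1/M$. For $\alpha\in\{0,\dots,M-1\}^n$ define
$$\ell_\alpha=\sum_{l=1}^n\alpha_lM^{-l}\phi_l,\qquad N=M^n,\qquad\tau=\frac\beta{2N}.$$

Let $x\in G$, and let $\alpha$ and $\alpha'$ first differ at position $l$. Then
$$|\ell_\alpha(x)-\ell_{\alpha'}(x)|\ge|\phi_l(x)|\Big(M^{-l}-\sum_{l<j\le n}(M-1)M^{-j}\Big)=\frac{|\phi_l(x)|}N\ge2\tau.$$

Now let $x\in D$, and pick $l$ with $|\phi_l(x)|\le1/M$. The intervals that share their first $l-1$ digits lie in one interval of length $(1+H)M^{-l}$. The whole union therefore has length at most $(1+H)/M$. Since $N\tau=\beta/2$ does not depend on $M$, a large $M$ suffices. ∎

**Templates and bundles.** A template is a group of types to be sold at approximately its lowest value. Formally, a *template* consists of disjoint Borel sets $E_1,\dots,E_m\subset T$ of positive probability, with $m\ge2$, and numbers $0<a<b_1\le\dots\le b_m$. Write $E=\bigcup_jE_j$ and $w_j=\mu(E_j)/\mu(E)$. I require that $a\le v\le b_1$ on $E_1$ and that, for $j\ge2$,
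$$b_1\le v\le b_j\ \text{ on }E_j,\qquad b_j(w_j+\dots+w_m)<a.\tag{2}$$
A template is *aligned* if some transversal characteristic has the same distribution conditional on each $E_j$. It is *admissible* if it is aligned or $m\le k$.

A bundle is a family of messages that will share a price. Formally, a *$\delta$-bundle* for a template consists of:

- finitely many compact convex sets $K_\alpha\subset T$, with *sizes* $c_\alpha>0$;
- disjoint Borel *cores* $A_\alpha\subset K_\alpha\cap E$, which are the intended senders;
- a probability measure $\lambda$ on a compact interval $J\subset[a,b_1]$ of length at most $\delta$.

The *spill* of the bundle is $\bigcup_\alpha(K_\alpha\setminus A_\alpha)$. Its *error* is the probability of its spill plus $\sum_\alpha\Delta_\alpha$, where
$$\Delta_\alpha=\big\|v_\#(\mu|A_\alpha\cap E_1)-c_\alpha w_1\lambda\big\|+\sum_{j\ge2}\big|\mu(A_\alpha\cap E_j)-c_\alpha w_j\big|.$$

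Given Borel sets $E_j'\subset E_j$, write $f_j=f\mathbf 1_{E_j'}$, with $f=0$ outside $T$. Call $z\in E'_j$ *usable* if it is a Lebesgue point of both $f$ and $f_j$, and $f(z)>0$. For $j=1$, also require $z\in\Omega$ and $a<v(z)<b_1$. Then $\mu$-almost every point of $E_j'$ is usable.

**Lemma 3 (Local Lemma).** *Suppose that usable points $z_j\in E_j'$, $j=1,\dots,m$, lie on a hyperplane whose unit normal $e$ is not parallel to $\nabla v(z_1)$. For every $\delta>0$, there is a finite family of $\delta$-bundles with disjoint cores in $\bigcup_jE_j'$, total size $c>0$, and total error at most $\delta c$. Moreover, if $A$ is the union of the cores and $y=e\cdot t$, then*
$$\sum_j\Big\|\frac{y_\#(\mu|A\cap E_j)}{w_j}-\frac{y_\#(\mu|A\cap E_1)}{w_1}\Big\|\le\delta c.\tag{3}$$

*Proof.* It suffices to obtain both bounds with $O(\delta)c$ for small $\delta$, where the constant depends only on the template. Use orthogonal coordinates $(x,y)\in\mathbb R^{k-1}\times\mathbb R$, translated so that $z_j=(\xi_j,0)$. Rotate $x$ so that any two of the $\xi_j$ differ in every coordinate.

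*Step 1: Choosing small cubes.* For $r>0$, let $B_j$ be the closed axis-parallel cube centered at $\xi_j$ with volume $r^{k-1}w_j/f(z_j)$. Let $G=\bigcup_jB_j$. For small $r$ the cubes are disjoint and have three further properties.

First, by the definition of a Lebesgue point,
$$\sum_j\int_{B_j\times[-2r,2r]}\big(|f_j-f(z_j)|+|f-f_j|\big)\le\delta r^k.\tag{4}$$

Second, every $x\notin G$ is a zero of an affine function with no zero on $G$. This is clear if some coordinate of $x$ lies outside the corresponding projection of $G$. Otherwise, each coordinate of $x$ lies in the projection of some cube, and these cubes are not all the same. Then $x$ is within $O(r)$ of a point, other than $\xi_1,\dots,\xi_m$, of the finite grid formed from the coordinates of the $\xi_j$. Fix a linear function $u$ that is injective on this grid. For small $r$, the function $u(\cdot)-u(x)$ works for every such $x$.

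Third, $B_1\times[-2r,2r]$ lies in $\Omega$, and $v$ maps it into a compact interval $J\subset[a,b_1]$ of length at most $\delta$. Consider the compact family of affine functions $\phi$ with $|\phi|\le2r$ on $B_1$ and $|\nabla\phi|\le r$. Let $\lambda_\phi$ be the law of $v(x,\phi(x))$ when $x$ is uniform on $B_1$. I claim that $\phi\mapsto\lambda_\phi$ is uniformly continuous in total variation.

Indeed, $\nabla v(z_1)$ is not parallel to $e$. So for small $r$, the derivative of $v(x,\phi(x))$ in one fixed coordinate is bounded away from zero on $B_1$. Replacing that coordinate by $v(x,\phi(x))$ gives a diffeomorphism onto its image that depends continuously on $\phi$ in the $C^1$ norm. The change-of-variables formula and Scheffé's lemma give continuity, and compactness makes it uniform.

Fix such an $r$.

*Step 2: Constructing the messages.* Let $C$ be a closed cube containing $G$ in its interior. Choose a nonempty compact set $D\subset C\setminus G$ with
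$$\mu\big((C\setminus(G\cup D))\times\mathbb R\big)\le\delta r^k.$$
Apply Lemma 2 with $\delta r^k$ in place of $\delta$. After a common rescaling and translation of the intervals, the set
$$P=\Big\{(x,u):x\in C,\ u\in\bigcup_\alpha I_\alpha(x)\Big\}$$
lies in $C\times(0,1)$. Its slices satisfy $|P_x|\le N\tau$ on $C$, with equality on $G$, and $|P_x|\le\delta r^kN\tau$ on $D$.

Fix $s\in(0,r)$ with $|sx_1|\le\delta r$ on $C$, where $x_1$ is the first coordinate of $x$. Let $h=r/L$ for a large integer $L$. For $i=0,\dots,L-1$, define the convex *sheets*
$$\{(x,y):x\in C,\ y\in sx_1+ih+hI_\alpha(x)\}.$$
Bundle $i$ consists of the intersections of its sheets with $T$. The core of a sheet is its intersection with $\bigcup_j\big(E_j'\cap(B_j\times\mathbb R)\big)$, and its size is $h\tau r^{k-1}$. The measure $\lambda$ of bundle $i$ is $\lambda_\phi$ for $\phi(x)=sx_1+ih$. All cores are disjoint, and the total size is $c=N\tau r^k$.

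*Step 3: Letting $h\to0$.* Let $\Sigma=\{(x,y):x\in C,\ 0\le y-sx_1<r\}$, which lies in $C\times[-2r,2r]$. On $\Sigma$, the union of all sheets has indicator
$$\chi_h(x,y)=\mathbf 1_P\big(x,\ (y-sx_1)/h\bmod1\big).$$
For every integrable $g$ and every fixed $y$,
$$\int_\Sigma g\chi_h\to\int_\Sigma g(x,y)|P_x|,\qquad\int_{B_j}\chi_h(x,y)\,dx\to\int_{B_j}|P_x|\,dx.\tag{5}$$
Both limits are averages of periodic functions, and the second uses $s\ne0$. They are immediate when $P$ is a box and $g$ is continuous. They extend by approximation because $P$ is a finite union of polytopes.

By (5), the limiting probability of the spills is at most $3\delta c$. The part above $G$ contributes at most $\delta c$ by (4). The part above $D$ contributes at most $\delta c$ by the bound on $|P_x|$. The rest contributes at most $\delta c$ by the choice of $D$.

Next, replace $f_j$ by the constant $f(z_j)$ on the sheets above $B_j$. By (4) and (5), this changes the measures on the cores by at most $\delta c$ in total, in the limit. After the replacement, the mass of each sheet above $B_j$ is exactly $w_j$ times its size. Its distribution of values above $B_1$ is a mixture of laws $\lambda_\phi$ with $\phi$ within $O(h)$ of $sx_1+ih$. By Step 1, the distance between this mixture and the bundle's $\lambda$ tends to zero uniformly. The total error is thus at most $4\delta c+o(1)$.

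Finally, after the replacement, the $y$-marginal above $B_j$ has total mass $w_jc$. By (5), its density converges boundedly to $w_jc/r$ on $[\delta r,(1-\delta)r]$. It is therefore eventually within $O(\delta)c$ of $w_jc$ times the uniform distribution on $[0,r]$. This gives (3). ∎

**Lemma 4 (Covering Lemma).** *For every admissible template and every $\delta>0$, there is a finite family of $\delta$-bundles, with disjoint cores and total error at most $\delta$, whose cores cover $E$ up to probability $\delta$.*

*Proof.* Again $O(\delta)$ suffices, and we may take $\delta<1/2$. A *batch* is a finite family of $\delta$-bundles with disjoint cores, total size $c>0$, and total error at most $\delta c$. In the aligned case, also require (3) for the aligning characteristic.

The cores of a batch have probability at least $(1-\delta)c$. Hence a maximal collection of batches with disjoint cores is countable and has total size $\bar c\le2$. Let $E'_j$ be the part of $E_j$ that it leaves uncovered.

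Suppose first that $m\le k$ and that every $E_j'$ has positive probability. Choose usable points $z_j$ with $z_2-z_1$ not orthogonal to $\nabla v(z_1)$. These $m$ points lie on a hyperplane, and its normal cannot be parallel to $\nabla v(z_1)$. Lemma 3 then contradicts maximality. So some $E_j'$ is null, and $w_j\mu(E)\le(w_j+\delta)\bar c$. The cores therefore have probability at least $\mu(E)-O(\delta)$.

In the aligned case, let $\omega$ be the common conditional law of $y=e\cdot t$. Let $g_j$ be the density of $y_\#(\mu|E_j')/w_j$ with respect to $\omega$. Summing (3) over batches gives
$$\sum_j\int|g_j-g_1|\,d\omega\le2\delta.$$
Also $\min_jg_j=0$ almost everywhere with respect to $\omega$. Otherwise, by Fubini's theorem, some level set of $y$ would contain a usable point of every $E_j'$, with $\nabla v(z_1)$ not parallel to $e$, and Lemma 3 would contradict maximality. It follows that $\int g_j\,d\omega\le4\delta$ for every $j$. The uncovered part of $E$ thus has probability at most $4\delta$.

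In either case, a sufficiently large finite subcollection does the job. ∎

**Lemma 5 (Pricing Lemma).** *Take finitely many admissible templates on disjoint sets of types, and let $\eta>0$. There is a finite list of distinct messages $K_\alpha$ with prices $p_\alpha>0$, and a partition $(X_\alpha)$ of the set $Y=\bigcup_\alpha(K_\alpha\cap\{v\ge p_\alpha\})$, such that:*

*(i) for each $t\in X_\alpha$, the message $K_\alpha$ is a cheapest listed message containing $t$;*

*(ii) $\mu(X_\alpha)>0$, and $p_\alpha$ is an optimal price conditional on $X_\alpha$;*

*(iii) each $p_\alpha$ is at most the $b_1$ of some template, and the part of $Y$ outside the templates has probability at most $\eta$;*

*(iv) apart from a set of probability at most $\eta$, each type in a template lies in some $X_\alpha$ with $p_\alpha$ at most that template's $b_1$.*

*Proof.* By (2), for all small $\gamma\in(0,1/4)$ every template satisfies
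$$\max_{j\ge2}b_j(w_j+\dots+w_m)+2\gamma\bar v\le(1-2\gamma)a.\tag{6}$$
Fix such a $\gamma$, and let $\delta$ be much smaller. Lemma 4 gives finitely many $\delta$-bundles, indexed by $g$, with total error at most $\delta$. Their cores are disjoint and cover the templates up to probability $\delta$, and their total size is at most $2$.

Let $Z_g$ be the spill of bundle $g$, and let $Z=\bigcup_gZ_g$. A type in $A_\alpha\setminus Z$ lies in no message other than $K_\alpha$. Put $\Delta_\alpha^+=\Delta_\alpha+\mu(A_\alpha\cap Z)$, so that $\sum_\alpha\Delta^+_\alpha\le\delta$.

*Step 1: One price for each bundle.* For $\alpha$ in bundle $g$, let $\nu_\alpha=v_\#(\mu|(A_\alpha\cap E_1)\setminus Z)$. This measure is atomless and lies within $\Delta_\alpha^+$ of $c_\alpha w_1\lambda_g$. Call $p\in J_g$ *bad* for $\alpha$ if
$$\nu_\alpha([p,x])<2c_\alpha(x-p)/a\quad\text{for some }x>p\text{ in }J_g.$$
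Equivalently, the continuous function $\Psi(x)=2c_\alpha x/a-\nu_\alpha([0,x])$ exceeds $\Psi(p)$ somewhere to the right of $p$ in $J_g$.

By Riesz's rising sun lemma, the bad set is a countable union of disjoint intervals, on each of which $\Psi$ is no larger at the left end than at the right end. Its $\nu_\alpha$-measure is therefore at most $2c_\alpha\delta/a$. Hence
$$c_\alpha w_1\,\lambda_g(\text{bad for }\alpha)\le2c_\alpha\delta/a+\Delta_\alpha^+.$$

Draw $p_g$ as the $U$-quantile of $\lambda_g$, with $U$ uniform on $(0,\gamma)$. Then $\lambda_g([0,p_g))\le\gamma$, and the law of $p_g$ is at most $\lambda_g/\gamma$. The expected total size of the messages whose price is bad is thus $O(\delta/\gamma)$. Fix prices for which this total is at most its expectation.

Discard the messages whose price is bad and those with $\Delta_\alpha^+>\gamma c_\alpha$. The total size discarded is $O(\delta/\gamma)$.

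*Step 2: Spreading the spill.* For a set $S$ of messages, write $K_S=\bigcup_{\alpha\in S}K_\alpha$. Within each bundle $g$, keep a set $S$ of the remaining messages that maximizes
$$\gamma\sum_{\alpha\in S}c_\alpha-\mu(Z_g\cap K_S).$$
Comparison with keeping all of them shows that this discards a size of at most $\mu(Z_g)/\gamma$. Comparison with $S\setminus S'$ shows that, for every $S'\subset S$,
$$\mu\big(Z_g\cap(K_S\setminus K_{S\setminus S'})\big)\le\gamma\sum_{\alpha\in S'}c_\alpha.\tag{7}$$

The supply–demand theorem (Gale, 1957) concerns finitely many supplies, each of which may be divided among a specified set of capacitated destinations. It says that all supplies can be placed if, for every set of destinations, the supplies that can go nowhere else do not exceed its capacity. Group the types in $Z_g\cap K_S$ by the messages of $S$ that contain them. Then (7) is exactly this condition. Since $\mu$ is atomless, we can partition $Z_g\cap K_S$ into Borel sets $V_\alpha\subset K_\alpha$ with $\mu(V_\alpha)\le\gamma c_\alpha$.

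List the messages kept, each at its bundle's price. For $t\in Y$, let $g$ be the cheapest bundle with a listed message containing $t$, breaking ties by index. If $t\in Z_g$, assign $t$ to the $\alpha$ in that bundle with $t\in V_\alpha$. Otherwise $t$ lies in exactly one message of that bundle, and in its core; assign $t$ to that message. This defines a partition $(X_\alpha)$ that satisfies (i) and
$$(A_\alpha\setminus Z)\cap\{v\ge p_\alpha\}\ \subset\ X_\alpha\ \subset\ (A_\alpha\cup V_\alpha)\cap\{v\ge p_\alpha\}.\tag{8}$$

The left side of (8) has probability at least $(1-2\gamma)c_\alpha$. In particular, the listed messages are distinct. The right side has probability at most $(1+2\gamma)c_\alpha\le2c_\alpha$.

*Step 3: The seller's incentives.* Write $p=p_\alpha$. Every type in $X_\alpha$ buys at $p$, so no lower price is better. If $x>p$ lies in $J_g$, then because $p$ is not bad and $x\ge a$,
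$$x\,\mu(X_\alpha\cap\{v\ge x\})\le x\mu(X_\alpha)-2c_\alpha(x-p)\le p\,\mu(X_\alpha).$$
If $\max J_g<x\le\bar v$, demand at $x$ is at most
$$c_\alpha\Big(2\gamma+\sum_{j\ge2:\ b_j\ge x}w_j\Big).$$
By (6), revenue is then at most $(1-2\gamma)ac_\alpha\le p\,\mu(X_\alpha)$. This proves (ii).

Each price lies in its $J_g$, and the part of $Y$ outside the templates lies in $Z$. This gives (iii) when $\delta\le\eta$.

A type in a template can fail (iv) only if it lies in no core, in a discarded core, or in $A_\alpha\setminus X_\alpha$ for a listed $\alpha$. These events have probabilities at most $\delta$, $O(\delta/\gamma)$, and $\sum_\alpha3\gamma c_\alpha\le6\gamma$. Taking $\gamma$ and then $\delta$ small gives (iv). ∎

**Completing the proof of (a).** Fix a small $a_0\in(0,\varepsilon)$ and a small $\theta\in(0,1)$. Divide $[a_0,\bar v]$ into finitely many intervals, called *cells*, whose endpoints have ratio at most $1+\theta^2$. Let $\nu$ place the probability of each cell at its left endpoint. Choose the endpoints so that $\nu$ is generic. Then $W(\nu)\le W$ and $R(\nu)\le R$.

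Apply Lemma 1(a) with $m=k$. Because the distribution of $v$ is atomless, we can divide each cell by value and allot to each segment $\sigma$ its mass of types from that cell.

Fix a segment $\sigma$, with lowest point $a$. Let $E_1$ consist of its types from cells with left endpoint below $(1+\theta)a$. Let $b_1\le(1+\theta)^2a$ be the largest right endpoint of these cells. If $\sigma$ has no other cells, form no template; its types will pay at most their values, and hence at most $b_1$.

Otherwise, let $E_2,E_3,\dots$ consist of a fraction $1-\theta$ of its types from each further cell, in increasing order and again selected by value. Let $b_j$ be the right endpoints of these cells. Since $a$ is optimal for $\sigma$, they carry mass at most $\|\sigma\|/(1+\theta)$. Hence $\mu(E)\ge\|\sigma\|/(1+\theta)$, and for $j\ge2$,
$$b_j\,\mu\Big(\bigcup_{l\ge j}E_l\Big)\le(1+\theta^2)(1-\theta)\,a\|\sigma\|<\frac{a\|\sigma\|}{1+\theta}\le a\mu(E).$$
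So this is a template with at most $k$ sets.

Apply Lemma 5 to these templates with $\eta=\theta$. Types in $X_\alpha$ send $K_\alpha$ and pay $p_\alpha$. All other types reveal themselves. After any unlisted message, the seller believes that he faces a highest-value type in it, and charges that value.

The seller is optimizing by (ii). Types in $Y$ are optimizing by (i). A type outside $Y$ has no message priced below her value. So this is a finite efficient equilibrium.

No type pays more than her value. Apart from a total probability of $2\theta$, the types allotted to a segment with lowest point $a$ pay at most $(1+\theta)^2a$. Since $R(\sigma)=a\|\sigma\|$, profit is at most
$$(1+\theta)^2\Big(\frac Wk+\Big(1-\frac1k\Big)R\Big)+2\theta\bar v+a_0.\tag{9}$$
Subtracting from $W$ and taking $\theta$ small proves (a).

**Completing the proof of (b).** Choose $a_0\in(0,\varepsilon/3)$ with $Q(a_0)>Q(p^*)$, and put
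$$h_0=\min\big\{Q(p^*),\ \tfrac12(a_0/\bar v)^2(Q(a_0)-Q(p^*))\big\}>0.$$
The derivative of $pQ(p)$ vanishes at $p^*$. So we can choose $\hat p\in(a_0,p^*)$ with
$$R-\hat pQ(\hat p)<(p^*-\hat p)h_0,\tag{10}$$
and with $Q(\hat p)-Q(p^*)$ below both $\varepsilon/(3\bar v)$ and $\frac12(Q(a_0)-Q(p^*))$. Then take $\theta$ small, with $(1+\theta)\hat p\le p^*$.

Repeat the construction with cells covering $[a_0,\hat p)$ and $[p^*,\bar v]$. Since $\pi_\nu(p^*)=R\ge R(\nu)$, Lemma 1(b) applies with $p=p^*$. The segments take a total mass $h\ge h_0$ from $[p^*,\bar v]$. Every template has $b_1\le\hat p$, so every listed price is at most $\hat p$.

Let $\pi(x)=x\,\mu(\{v\ge x\}\setminus Y)$ be the revenue from the remaining types. By (iii),
$$\pi(\hat p)\ge\hat p\,(Q(\hat p)-h-\theta).$$
Apart from probability $2\theta$, the types outside $Y$ with $v\ge p^*$ are among those allotted to $\nu_0$. Also $R(\nu_0)=R-p^*h$. Hence, for every $x\ge p^*$,
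$$\pi(x)\le(1+\theta^2)(R-p^*h)+2\theta\bar v.$$
By (10), the first bound exceeds the second when $\theta$ is small. A maximizer $\tilde p$ of $\pi$ on $[\hat p,\infty)$ therefore satisfies $\tilde p<p^*$ and $\pi(\tilde p)>0$.

Modify the strategies so that types outside $Y$ with $v\ge\tilde p$ send $T$ and pay $\tilde p$. The message $T$ was not already listed, since otherwise these types would belong to $Y$. The price $\tilde p$ is optimal for this pool by its definition.

Types in $Y$ pay at most $\hat p\le\tilde p$, so they do not gain by sending $T$. For types outside $Y$, no message other than $T$ is priced below their value. We thus have a finite efficient equilibrium in which everyone pays at most $\tilde p<p^*$.

The types allotted to $\nu_0$ pay at most $R(\nu_0)$ in total. Those with values in $[\hat p,p^*)$ pay at most $\varepsilon/3$ in total. So the profit bound (9) holds with $\kappa(k)$ in place of $1/k$ and an extra term $\varepsilon/3$. Taking $\theta$ small proves (b). ∎

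### Proof of Proposition 2

Let $n=4k$. In $\mathbb R\times\mathbb R^{k-1}$, define
$$z_*=(1,0),\qquad z_0=(2,0),\qquad z_j=\big(2^{j+1},\,(-1)^j(1,j,\dots,j^{k-2})\big)\quad(1\le j\le n).$$
Let $B_*,B_0,\dots,B_n$ be closed balls of small radius $r$ around these points, and let $T$ be their convex hull.

Using continuous densities, place a group of mass $1/2$ on $B_*$, a group of mass $2^{-j}$ on $B_j$ for $0\le j<n$, and a group of mass $2^{1-n}$ on $B_n$. Add a background of mass $r$, uniform on $T$. Normalization does not affect surplus shares, so I omit it.

For $0\le j\le n$, the price $2^{j+1}-r$ earns $4+O(r)$, and prices near $1$ earn less. Thus $R=4+O(r)$ and $CS^*=8k+\frac12+O(r)$. Constants here may depend on $k$.

*Step 1: A convex set that meets $B_*$ and misses at most $k$ of $B_1,\dots,B_n$ contains $B_0$.* Let $I$ index the balls that it meets among $B_1,\dots,B_n$. There are finitely many possible $I$. So for small $r$, it suffices to show that $z_0$ is interior to the convex hull of $z_*$ and $(z_j)_{j\in I}$.

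If it is not, a separating hyperplane gives a number $\alpha$ and a polynomial $P$ of degree at most $k-2$, not both zero, with
$$\alpha\ge0,\qquad\alpha(2^{j+1}-2)+(-1)^jP(j)\le0\quad(j\in I).$$
At least $k$ of the $2k$ pairs $\{2i-1,2i\}$ lie in $I$. Each gives a root of $P$ in $[2i-1,2i]$. So $P=0$, and then $\alpha=0$, a contradiction.

*Step 2: Messages containing $B_0$ lose trade.* Fix an equilibrium. The seller could raise every price $p<2-r$ to $2-r$. This gains $(2-r-p)^+$ from each member of group $B_0$. It loses at most $\frac12+O(r)$ in total, from group $B_*$ and the background.

Since this deviation is unprofitable, group $B_0$ has total surplus at most $\frac12+O(r)$. The group has mass one, so some member's payoff is no larger. She could send any message containing $B_0$. For small $r$, each such message therefore leads to a price above $1+r$ with probability at least $1/4$.

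Let $x$ be the mass of group $B_*$ that sends such messages. The surplus lost from unrealized trade is at least $x/4-O(r)$.

*Step 3: Other messages raise profit.* Call a message *narrow* if it meets $B_*$ and does not contain $B_0$. By Step 1, it misses more than a quarter of $B_1,\dots,B_n$.

If a message misses $B_j$, the price $2^{j+1}-r$ earns from its non-background senders at most half of the optimal profit from that message. Indeed, doubling this price loses none of their purchases.

Let $\Pi$ be total profit and let $\Pi'$ be profit from narrow messages. Averaging over $j=1,\dots,n$ gives $4-O(r)\le\Pi-\Pi'/8$. Also $\Pi'\ge(1-r)(\frac12-x)$, since the seller could charge $1-r$.

The gap $CS^*-CS$ is the surplus lost from unrealized trade plus $\Pi-R$. Hence
$$CS^*-CS\ge\frac x4+\frac{1/2-x}8-O(r)\ge\frac1{16}-O(r).$$
The share lost is at least $1/(128k+8)-O(r)$, which exceeds $1/(140k)$ for small $r$. ∎

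### Proof of Proposition 3

For (b), repeat the proof of Proposition 1, applying Lemma 1 with an arbitrary $m$ in place of $k$. The sets $E_j$ there are defined by values alone. By independence, every template is aligned, so Lemma 5 applies. Take $m$ large.

For (a), write $y=e\cdot t$ and let $\omega$ be its law. Use the cells from the proof of Proposition 1(a), and let $n$ be their number. Round the probability of each cell conditional on $y$ down to a multiple of $\theta/n$. The rounded vector is constant on each of finitely many Borel sets $U_l$; ignore those with $\omega(U_l)=0$.

Let $\nu_l$ place $\omega(U_l)$ times the rounded probability of each cell at its left endpoint. Choose the endpoints so that all these measures are generic. Then
$$\sum_lW(\nu_l)\le W,\qquad\sum_lR(\nu_l)\le R_e,$$
and the rounding omits a probability of at most $\theta$. Apply Lemma 1(a), with an arbitrary $m$, to each $\nu_l$.

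Conditional on $y$, a coordinate orthogonal to $e$ has an atomless distribution. Cut each cell at conditional quantiles of that coordinate. In this way we can allot to each segment of $\nu_l$ sets of types whose conditional probabilities are constant for $y\in U_l$ and zero elsewhere. Select the fractions $1-\theta$ in the same way.

The resulting templates are aligned. The rest of the proof of Proposition 1(a) gives a finite efficient equilibrium with profit at most
$$(1+\theta)^2(R_e+W/m)+3\theta\bar v+a_0.$$
Take $m$ large and $\theta,a_0$ small. ∎

### Proof of Proposition 4

Take any $\varepsilon>1/4-CS$. It suffices to show that $\varepsilon\ge\gamma/\log N$, and we may assume that $p:=4\sqrt\varepsilon\le1/8$. Call an equilibrium message *long* if its price is at most $p$ and it contains a type with $t_1\ge1/2$. There are at most $N$ long messages.

*Step 1: Long messages cover many low types.* The gap $1/4-CS$ has two parts. One is the surplus lost from unrealized trade. The other is the total, over messages, of the nonnegative excess of profit over the revenue from charging $1/2$.

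A type with $t_1\in[p/2,p]$ who does not send a long message either does not buy, or sends a message from which the price $1/2$ earns nothing. In the second case the seller could charge $p/2$. So these types contribute at least $p/2$ per unit of mass to the gap, and their mass is at most $2\varepsilon/p=p/8$. Long messages therefore cover at least three quarters of some segment $\{x_0\}\times[0,1]$ with $x_0\le p$.

*Step 2: Long messages cover few high types.* Let $u(x)$ be the mass of types with $t_1\ge x$ who are charged at most $p$. Profit from messages priced at most $p$ is no more than $p(2p+u(2p))$. By the seller's optimality, it is at least $xu(x)$ for every $x$.

Taking $x=2p$ gives $u(2p)\le2p$. Taking $x=1/4$ then gives $u(1/4)\le16p^2$. Every type with $t_1\ge1/4$ that lies in a long message is charged at most $p$. So the union of the long messages has area at most $256\varepsilon$ in $\{t_1\ge1/4\}$.

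*Step 3: Overlap is limited.* Divide $\{x_0\}\times[0,1]$ into $8N$ intervals of length $\delta=1/(8N)$, numbered in order. Each long message meets this segment in an interval, and these intervals have at most $2N$ endpoints in all. By Step 1, at least $4N$ of the small intervals therefore lie within a single long message each.

For each such interval $i$, that message contains a triangle with base $i$ and apex on $t_1=1/2$. Let $S_i$ be the part of this triangle in $\{t_1\ge1/4\}$. Then $|S_i|\ge\delta/16$, so $\sum_i|S_i|\ge1/32$.

If $|i-j|\ge2$ and $S_i$ meets $S_j$, the slopes of their lower edges differ by at least $2(|i-j|-1)\delta$. Both have vertical width at most $\delta$, so $|S_i\cap S_j|\le\delta/(|i-j|-1)$. For other pairs, $|S_i\cap S_j|\le\delta$. Hence $\sum_{i,j}|S_i\cap S_j|\le C\log N$ for an absolute constant $C$. By the Cauchy–Schwarz inequality,
$$256\varepsilon\ge\Big|\bigcup_iS_i\Big|\ge\frac{(\sum_i|S_i|)^2}{\sum_{i,j}|S_i\cap S_j|}\ge\frac1{1024\,C\log N}.\qquad∎$$

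### Proof of Proposition 5

The set $T_i=\{t\in T:d_i(t)\ge0\}$ is compact and convex. Off finitely many hyperplanes, $d_i$ is locally linear with nonzero gradient. So $T_i$, with the conditional distribution and the valuation $d_i$, is a monopoly market of dimension $n$ as in Section 3.1.

In each of these markets, take the equilibrium from Proposition 1(a) or 1(b). For (c), use Proposition 3(b). It applies because, conditional on $T_i$, the sum $\sum_jt_j$ is independent of $d_i$, and $\nabla d_i$ is orthogonal to $(1,\dots,1)$.

A type whose unique favorite is $i$ sends firm $i$ her message from that equilibrium and reveals herself to the other firms. A type with several favorites reveals herself to all firms. Purchase ties are broken toward a favorite.

Firm $i$ prices its pooling messages as in the monopoly equilibrium. After any other message $M$, it believes that the type is a maximizer $t$ of $d_i$ on $M$, who sent her equilibrium messages to the other firms. It then charges $\max\{d_i(t),0\}$.

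When firm $i$ believes that it is a favorite, it expects its rivals to charge zero. The consumer then buys from it exactly when its price is at most $d_i(t)$, so its price is optimal. Otherwise it expects the favorite to leave the consumer at least her second-highest value. No positive price then sells, and charging zero is optimal.

The consumer cannot lower a rival's price, which is already zero. She cannot lower her favorite's price with another pooling message, by the monopoly equilibrium. Any other message yields a price of at least $d_i(t)$, which is at least what she pays. So these strategies form an equilibrium.

Finally, $CS-CS^0$ is the sum of the consumer surpluses in the $n$ monopoly markets, weighted by $\mu(T_i)$. Likewise,
$$CS^*-CS^0=\sum_i\big(\mathbb E[\max\{d_i,0\}]-R_i\big)$$
is the weighted sum of their design surpluses. Adding the monopoly guarantees proves all three parts. ∎
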